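\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\OO}{\mathcal O}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\MM}{\mathcal M}
\newcommand{\EE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\title{Generic existence of optimal shapes for tracking problems\\ with non-smooth PDE constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
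This paper addresses the existence of optimal shapes for a tracking cost and a Dirichlet state equation, when neither the topology nor the perimeter of the shapes is restricted. Such problems are the standard example of non-existence in optimal design. We prove that non-existence is exceptional. For a planar semilinear equation with a monotone, merely locally Lipschitz nonlinearity, and an observation set contained in every shape, an optimal quasi-open shape exists for a dense $G_\delta$ set of desired states in $L^2$. No sign or smallness condition is imposed. If the volume is penalized, minimizing sequences are moreover strongly compact. An example shows that the exceptional set can be non-empty. For the Poisson equation with distributed observation, in any dimension $d\ge2$, we obtain generic existence in the Sobolev space of order $s$ for every $0\le s<1$, and we show that it fails for $s=1$.
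\end{abstract}

\section{Introduction}

Necessary optimality conditions in shape optimization presuppose an optimal shape. If the state satisfies a Dirichlet condition on the unknown boundary and the topology is free, its existence is a serious issue. Minimizing sequences may develop more and more holes of smaller and smaller size. Their limit is then a measure, which acts as a potential in the state equation \cite{CM,DM}. For tracking costs this does happen \cite{BDM91,CDM}, and they have become the textbook example of a shape optimization problem without solution \cite{BB}.

The available existence theorems are mainly of two kinds. Some restrict the geometry, for instance by a uniform cone condition \cite{Che} or, in the plane, by a bound on the number of holes \cite{Sv}. Others allow all quasi-open sets but restrict the cost. The theorem of Buttazzo and Dal Maso \cite{BDM93} needs monotonicity with respect to inclusion. The work closest to ours is that of Buttazzo and Velichkov \cite{BV}, who dispense with monotonicity when the cost is \emph{linear} in the state; see \cite{BMMTV} for regularity results for such costs. A tracking cost is in general not monotone, and its strict convexity in the state favours mixtures of shapes.

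Our aim is to prove existence for the problem
\begin{equation}\tag{$P_\Omega$}\label{P}
\left.
\begin{aligned}
\min_{E\subset\Omega\subset D}\quad & J(\Omega):=\int_E (y_\Omega-y_d)^2\,dx+\alpha|\Omega|,\\
\text{s.t.}\quad & -\Delta y_\Omega+\beta(y_\Omega)=f\ \text{ in }\Omega,\qquad y_\Omega=0\ \text{ on }\partial\Omega,
\end{aligned}\quad\right\}
\end{equation}
where $D\subset\R^2$. Its main features are the following:
\begin{itemize}
\item the shapes may have arbitrarily many holes, and their perimeter is not penalized;
\item the data $f\in L^2(D)$ and $y_d\in L^2(E)$ may change sign;
\item the monotone function $\beta$ is only locally Lipschitz continuous, e.g., $\beta=\max\{\cdot,0\}$.
\end{itemize}
Betz \cite{B1} developed an approximation scheme for \eqref{P}, which led to the optimality conditions in \cite{B2,B3}; see also \cite{B4}. These works take an optimal shape as given. Under the sign conditions of \cite{B1}, the comparison principle shows that $J$ increases with $\Omega$, so that a smooth $E$ is itself optimal. Outside such monotone situations we know of no existence result.

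We show that \eqref{P} has a solution for all $y_d$ in a dense $G_\delta$ subset of $L^2(E)$ (Theorem \ref{thm:main}). The optimal shape is quasi-open, it is open away from $\partial E$, and it attains the infimum over the $C^2$ domains considered in \cite{B1}. If $\alpha>0$, every minimizing sequence has a subsequence that converges to an optimal shape, with strong convergence of the states in $H^1_0(D)$. The restriction to generic $y_d$ cannot be removed (Proposition \ref{prop:ex}). The method also covers the classical problem, with $\beta=0$ and observation on all of $D\subset\R^d$. There, existence is generic in every Sobolev class of order $0\le s<1$, while non-existence can hold on an open subset of $H^1_0(D)$ (Theorem \ref{thm:dist}).

Generic solvability of non-convex problems is an old theme \cite{Ed,Bar,EL}. It has been used in optimal design for costs that involve the gradient of the state \cite{Ta}, and generic costs are known to select extremal solutions of differential inclusions \cite{Bre}. The nearest point theorems require a closed set of admissible states. The states of shapes do not form a closed subset of $L^2$, so here these theorems only give uniqueness of the optimal state of the \emph{relaxed} problem. They do not say whether that state belongs to a shape.

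Our proof starts by subtracting from the relaxed cost a small multiple of a squared norm of order $1/2$. The derivative of this term lies in $L^2$ and can be absorbed into $y_d$. For a dense set of desired states, the cost therefore grows quadratically near its minimizer in a norm \emph{stronger} than that of $L^2$. If the optimal measure is not a shape, it can be reweighted in infinitely many directions, a variation used in \cite{BDM91,BV}. We show that the cost grows too slowly in some of these directions. For $\beta=0$ this follows from compactness. For non-smooth $\beta$, reweighting causes errors of first order, which dominate any quadratic term for small variations. We therefore use variations of finite size, built from combinations of dipoles whose far fields almost cancel.

The paper is organized as follows. Section \ref{sec:2} contains the assumptions and the relaxed problem. Section \ref{sec:3} reduces the question to the part of the measure that lies on $\partial E$. Section \ref{sec:4}, which is the core of the paper, eliminates this part for a dense set of desired states. The main results are stated and proved in section \ref{sec:5}. Two estimates for linear equations are deferred to the appendix.

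\section{The shape optimization problem}\label{sec:2}

The following assumptions are in force everywhere except in subsection \ref{sec:dist}.

\begin{assumption}[The data]
The set $D\subset\R^2$ is a bounded domain of class $C^{1,1}$, $f\in L^2(D)$ and $\alpha\ge0$. The function $\beta:\R\to\R$ is non-decreasing and locally Lipschitz continuous.
\end{assumption}

\begin{assumption}[The observation set]
The set $E$ is a domain of class $C^2$ with $\bar E\subset D$.
\end{assumption}

Elements of $H_0^1(D)$ are extended by zero and identified with their quasi-continuous representatives; ``q.e.'' means up to a set of zero capacity. We write $\|\cdot\|$ for the norm of $L^2(D)$, and $(\cdot,\cdot)_E$, $\|\cdot\|_E$ for the scalar product and norm of $L^2(E)$.

After subtracting $\beta(0)$ from $\beta$ and $f$, we may suppose that $\beta(0)=0$. All states then satisfy $|y|\le(-\Delta)^{-1}|f|\in L^\infty(D)$. Changing $\beta$ outside a compact interval, we may thus assume that it is bounded and has a global Lipschitz constant $L$. We will often write $\beta(u)-\beta(v)=\zeta\,(u-v)$. The letter $\zeta$ always denotes such a difference quotient, so $0\le\zeta\le L$.

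\subsection{The admissible sets}

Let $\OO$ be the class of $C^2$ domains $\Omega$ with $E\subset\Omega$ and $\bar\Omega\subset D$, as in \cite{B1}. Let $\QQ$ be the class of quasi-open sets with $E\subset\Omega\subset D$. Recall that a set is quasi-open if it can be made open by adding open sets of arbitrarily small capacity. For $\Omega\in\QQ$, the state $y_\Omega$ is the minimizer of
\[
\EE(u):=\int_D\Big(\frac12|\nabla u|^2+\int_0^u\beta(s)\,ds-fu\Big)dx
\]
over $H_0^1(\Omega):=\{u\in H_0^1(D):u=0\text{ q.e. outside }\Omega\}$.

\begin{lemma}\label{lem:inf}
For every $y_d\in L^2(E)$ one has $\inf_\OO J=\inf_\QQ J$.
\end{lemma}

\begin{proof}
The minimizers of $\EE$ over a decreasing (increasing) sequence of closed subspaces converge to the minimizer over their intersection (the closure of their union). Let $\Omega\in\QQ$. Adding a decreasing sequence of open sets whose capacities tend to zero, we reduce to the case that $\Omega$ is open. Exhaust $\Omega$ by compact sets $F_n$ and put
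\[
V_n:=\{u\in H_0^1(D):u=0\text{ a.e. outside }\bar E\cup F_n\}.
\]
If $\chi\in C_c^\infty(\Omega)$ equals one on $F_n$ and $u\in V_n$, then $(1-\chi)u\in H_0^1(E)$. Hence $V_n\subset H_0^1(\Omega)$, and the union of the $V_n$ is dense there. Finally, let $U_j$ be smooth open neighbourhoods that decrease to $\bar E\cup F_n$. Then $\bigcap_jH_0^1(U_j)=V_n$ and $\lim_j|U_j|\le|\Omega|$. The component of $U_j$ that contains $E$ belongs to $\OO$, and its cost is at most $J(U_j)$.
\end{proof}

\subsection{Relaxation of \eqref{P} to a control problem for measures}

Let $\MM_0$ be the set of Borel measures on $D$, with values in $[0,\infty]$, that vanish on sets of zero capacity. For $\mu\in\MM_0$, the space $X_\mu:=H_0^1(D)\cap L^2(\mu)$ is a Hilbert space with the scalar product
\[
a_\mu(u,\vp):=\int_D\nabla u\cdot\nabla\vp\,dx+\int_D u\vp\,d\mu .
\]
For $\psi\in L^2(D)$, we define $G_\mu\psi\in X_\mu$ by $a_\mu(G_\mu\psi,\vp)=\int\psi\vp\,dx$ for all $\vp\in X_\mu$, and we set
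\[
p_\mu:=G_\mu1,\qquad A_\mu:=\{p_\mu>0\}.
\]
Given $Z\subset D$, the measure $\infty_Z$ is infinite on sets that meet $Z$ in positive capacity and zero on all others. If $\Omega$ is quasi-open and $\mu=\infty_{D\setminus\Omega}$, then $X_\mu=H^1_0(\Omega)$ and $A_\mu=\Omega$ q.e. We use the following standard facts \cite{DM,DG,BB}.
\begin{itemize}
\item[(F1)] Every element of $X_\mu$ vanishes q.e. outside $A_\mu$. In particular, $X_\mu=X_{\mu'}$ implies $|A_\mu|=|A_{\mu'}|$.
\item[(F2)] The operator $G_\mu$ preserves order, and $|G_\mu\psi|\le G_0|\psi|$. If $u\in X_\mu$ satisfies $a_\mu(u,\vp)=\int\psi\vp\,dx$ for all $\vp\in X_\mu$ supported in an open set $U\subset D$, then $-\Delta|u|\le|\psi|$ in $U$.
\item[(F3)] Every sequence in $\MM_0$ has a subsequence $\{\mu_n\}$ and a limit $\mu\in\MM_0$ such that $G_{\mu_n}\psi\rightharpoonup G_\mu\psi$ in $H_0^1(D)$ for all $\psi\in L^2(D)$.
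\end{itemize}
By (F2), $p_\mu+|x|^2/4$ is subharmonic. We define $p_\mu(x)$ at every point of $D$ as the limit of its mean values. The mean of $p_\mu$ over $B_r(x)\subset D$ is then at least $p_\mu(x)-r^2$.

The state $y_\mu$ is the minimizer of $\EE_\mu(u):=\EE(u)+\frac12\int u^2d\mu$ over $X_\mu$. Equivalently, $y_\mu=G_\mu(f-\beta(y_\mu))$. Since the desired state will vary, we denote it by $h$ in the relaxed problem
\begin{equation}\tag{$P_h$}\label{Ph}
\min_{\mu\in\MM}\ J_h(\mu):=\|y_\mu-h\|_E^2+\alpha|A_\mu|,\qquad \MM:=\{\mu\in\MM_0:\mu(E)=0\}.
\end{equation}
Note that $J(\Omega)=J_{y_d}(\infty_{D\setminus\Omega})$ for $\Omega\in\QQ$. We call
\[
\delta(\mu):=\int_{\partial E}y_\mu^2\,d\mu
\]
the \emph{defect} of $\mu$. It vanishes for shapes, and it is positive if $\mu$ contains a semi-permeable layer on $\partial E$ that is felt by the state.

\begin{lemma}[Compactness]\label{lem:comp}
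Every sequence in $\MM$ has a subsequence $\{\mu_n\}$ and a limit $\mu\in\MM$ such that
\[
y_{\mu_n}\rightharpoonup y_\mu\ \text{ in }H_0^1(D),\qquad \one_{A_\mu}\le\liminf_n\one_{A_{\mu_n}}\ \text{ a.e.},\qquad \limsup_n\delta(\mu_n)\le\delta(\mu).
\]
In particular, \eqref{Ph} has a solution.
\end{lemma}

\begin{proof}
Take $\mu$ from (F3). Then $-\Delta p_\mu=1$, and hence $p_\mu>0$, in $E$. Testing the equation for $p_\mu$ with $\chi p_\mu$, $\chi\in C_c^\infty(E)$, gives $\mu(E)=0$. The states are bounded in $H_0^1(D)$, and each weak limit $y$ satisfies $y=G_\mu(f-\beta(y))$. The second assertion holds along a subsequence for which $p_{\mu_n}\to p_\mu$ a.e. Finally, for smooth $\chi\ge0$ and $y=y_\mu$,
\[
\int\chi y^2\,d\mu=\int\big(\chi(f-\beta(y))y-y\nabla y\cdot\nabla\chi-\chi|\nabla y|^2\big)\,dx .
\]
The right-hand side is weakly upper semicontinuous in $y$, and $\delta(\mu)$ is its infimum over all $\chi\ge\one_{\partial E}$.
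\end{proof}

\section{Measures of least volume}\label{sec:3}

In this preparatory section we show that the defect is the only obstruction to existence. We say that $\mu\in\MM$ has \emph{least volume} if $|A_\mu|\le|A_{\mu'}|$ for all $\mu'\in\MM$ with $y_{\mu'}=y_\mu$ in $E$.

\begin{proposition}\label{prop:vol}
If $\mu$ has least volume, then quasi-every point of $\{y_\mu\neq0\}\setminus\bar E$ has a neighbourhood on which $\mu$ vanishes.
\end{proposition}

The proof changes $\mu$ inside a disk $B$, $\bar B\subset D\setminus\bar E$, without changing $y:=y_\mu$ outside. If $\mu'\in\MM$ agrees with $\mu$ outside a compact subset of $B$, we denote by $z[\mu']$ the minimizer of $\EE_{\mu'}$ among all $z\in X_{\mu'}$ with $z-y\in H_0^1(B)$.

\begin{lemma}[Gluing]\label{lem:glue}
Suppose that $y\ge c>0$ on $\partial B$ and that $z:=z[\mu']\ge y$ near $\partial B$. Then $z=y_{\mu''}$ for some $\mu''\in\MM$ with $|A_{\mu''}|\le|A_{\mu'}|$.
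\end{lemma}

\begin{proof}
The functional $\sigma(\vp):=\int(f-\beta(z))\vp\,dx-a_{\mu'}(z,\vp)$ on $X_{\mu'}$ vanishes if $\vp=0$ on $\partial B$, so it depends only on the trace of $\vp$. Let $\vp\ge0$ be supported so close to $\partial B$ that $\mu'=\mu$ and $u:=z-y\ge0$ there. The equation for $y$ gives
\[
\sigma(\vp)=\sigma\big((\vp-ju^+)^+\big)\ge-\int_{\{0<ju<\vp\}}(\nabla u\cdot\nabla\vp+Lu\vp)\,dx-\int_{\{0<ju<\vp\}}u\vp\,d\mu,
\]
and the right-hand side tends to zero as $j\to\infty$. Thus $\sigma(\vp)\ge0$ whenever $\vp\ge0$ on $\partial B$. This means that $z$ minimizes $\EE_{\mu'}$ under the constraint $v\le y$ on $\partial B$. It is therefore the limit of the minimizers $z_j$ of $\EE_{\mu'}(v)+\frac j2\int_{\partial B}((v-y)^+)^2d\mathcal H^1$. Now $z_j=y_{\mu_j}$, where
\[
\mu_j:=\mu'+j\,\frac{(z_j-y)^+}{\max\{z_j,c\}}\,\mathcal H^1|_{\partial B},
\]
and $X_{\mu_j}=X_{\mu'}$. Lemma \ref{lem:comp} concludes the proof.
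\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:vol}]
Quasi-every $x_0$ is a Lebesgue point of $y$ at which $\int|\nabla y|\,|x-x_0|^{-1}dx<\infty$ \cite{AH}. Consider such a point outside $\bar E$ with $y(x_0)\ne0$. By symmetry we may take $x_0=0$ and $y(0)=4c>0$. Suppose that $\mu(B_r)>0$ for all $r>0$.

Call a radius $s$ \emph{good} if $y\ge3c$ on $\partial B_s$. The integral $\int_{B_r}|\nabla y|\,|x|^{-1}dx$ tends to zero with $r$. It bounds both $\int_0^r\osc_{\partial B_s}y\,\frac{ds}s$ and the integral over all directions of the oscillation of $y$ along the radii of $B_r$. Hence we can fix a small good $r_0$ with the following properties. The good radii accumulate at zero and fill at least half of $(r_0/4,r_0/2)$. Moreover, $y\ge3c$ on the ray $(0,r_0)\theta$ for all directions $\theta$ in a set $\Sigma$ of measure at least $\pi$. Put $B:=B_{r_0}$, and fix $0\le\chi\in C_c^\infty(B)$ with $\chi=1$ on $B_{r_0/2}$. Below, $r<r_0/8$ is a sufficiently small good radius, and the constants do not depend on it.

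\emph{(I) Removing $\mu$ from $B_r$ raises the state.} Let $\mu_1:=\mu|_{D\setminus B_r}$, $z_1:=z[\mu_1]$ and $u:=z_1-y$. The function $z_1$ is bounded, and $a_{\mu_1}(z_1,z_1)\le C$ because $\EE_{\mu_1}(z_1)\le\EE_\mu(y)$. Let $\vp\in X_{\mu_1}\cap H_0^1(B)$ be bounded and non-negative, with $y\ge c$ q.e. on $B_r\cap\{\vp>0\}$. Then $\vp\in X_\mu$, and
\begin{equation}\label{super}
a_{\mu_1}(u,\vp)+\int\zeta u\vp\,dx=\int_{B_r}y\vp\,d\mu\ge0 .
\end{equation}
Let $m:=\|u^-\|_\infty$. Since $-\Delta z_1=f-\beta(z_1)$ in $B_r$ and $z_1\ge3c-m$ on $\partial B_r$, we have $z_1\ge2c-m$ in $B_r$ for small $r$. Thus $\vp=(-u-(m-c)^+)^+$ is admissible in \eqref{super}, which forces $\vp=0$ and hence $m=0$. We conclude that
\[
u\ge0\ \text{ in }B,\qquad z_1\ge2c\ \text{ in }B_r.
\]
Moreover, $u\not\equiv0$ in $B_r$, for otherwise \eqref{super} would give $\mu(B_r)=0$.

\emph{(II) A lower bound on a circle.} Suppose that $u\ge k$ on a set $H\subset B_r$ with $|H|>0$, where $0<k\le c$. We claim that, for some $s\in(r_0/4,r_0/2)$,
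\begin{equation}\label{tau}
u\ge\tau:=k\exp\big(-C\sqrt{\log(1/|H|)}\big)\quad\text{on }\partial B_s .
\end{equation}
Let $v:=\min\{u,k\}+\eps$ and $q:=\log((k+\eps)/v)\ge0$. Following Moser \cite{Mo}, we test \eqref{super} with $(\chi z_1)^2(v^{-1}-(k+\eps)^{-1})$. This is admissible, since $y\ge c$ on $B_r\cap\{u<k\}$. Young's inequality yields
\[
\int(\chi z_1)^2|\nabla q|^2dx\le C\,a_{\mu_1}(\chi z_1,\chi z_1)\le C,
\]
uniformly in $\eps>0$. So the Dirichlet integral of $q$ over $B_{r_0/2}\cap\{z_1\ge c\}$ is bounded. The set $\{z_1\ge c\}$ contains $B_r$, the good circles and the rays with directions in $\Sigma$. Since $q=0$ on $H$, Trudinger's inequality bounds the mean of $q$ over $B_r$ by $C\sqrt{\log(1/|H|)}$. Integration along the rays, from a suitable radius in $(r/2,r)$, adds at most $C\sqrt{\log(1/r)}$. As $|H|\le\pi r^2$, we get $\int_\Sigma q(s\theta)\,d\theta\le C\sqrt{\log(1/|H|)}$ for $s\in(r_0/4,r_0/2)$. For some good $s$ in this interval we also have $\osc_{\partial B_s}q\le C$. Therefore $u+\eps\ge2\tau$ on $\partial B_s$, with a constant in \eqref{tau} that is independent of $\eps$. Choosing $\eps=\tau$ proves the claim.

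\emph{(III) Cutting a hole.} Let $Z\subset B_{r_0/4}$ be a Borel set, and let $b\in H^1(B)$ be non-negative and superharmonic, with $z_1\le b$ q.e. on $Z$ and $b\le\tau$ on $\partial B_s$. Put $\mu_2:=\mu_1+\infty_Z$ and $z_2:=z[\mu_2]$. Testing the equations for $z_1$ and $z_2$ with $(z_1-z_2-b)^+$ gives $z_2\ge z_1-b$. By \eqref{tau}, $z_2\ge y$ on $\partial B_s$, and by comparison in all of $B\setminus B_s$. Lemma \ref{lem:glue} and the least volume property give $|A_\mu|\le|A_{\mu_2}|$.

If $\vp\in X_{\mu_1}$, then $\dist(\cdot,B_r)\vp\in X_\mu$, so $\vp$ vanishes a.e. outside $A_\mu\cup B_r$. This applies to $z_1$ and to $p_{\mu_2}$, which also vanishes on $Z$. It follows that
\begin{equation}\label{cut}
|Z\cap\{z_1\ne0\}|\le V_r:=|B_r\setminus A_\mu| .
\end{equation}

If $V_r=0$ for some $r$, take $Z=B_\eps$ and $b=\|z_1\|_\infty\min\{1,\log(r_0/|x|)/\log(r_0/\eps)\}$ with $\eps$ small. This contradicts \eqref{cut}.

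Otherwise, take $H=B_r\setminus A_\mu$, $k=c$, $b\equiv\tau$ and $Z=\{z_1\le\tau\}\cap B_{r_0/4}$. The function $T:=\min\{z_1^+,\tau\}$ equals $\tau$ on the rays with directions in $\Sigma$. It vanishes on a subset of $B_{r_0/4}$ of measure at least $V_{r_0/4}-V_r$. Testing the equation for $z_1$ with $\chi T$ gives $\int_{B_{r_0/4}}|\nabla T|^2dx\le C\tau$. By Poincar\'e's inequality and \eqref{cut},
\[
\tau\le C\int_{B_{r_0/4}}|\nabla T|\,dx\le C(\tau V_r)^{1/2}.
\]
Thus $\exp(-C\sqrt{\log(1/V_r)})\le CV_r$, which is false for small $r$.
\end{proof}

\section{Stable minimizers}\label{sec:4}

\subsection{A dense set of desired states}

Fix $\rho\in C^2(\bar E)$ that is positive in $E$ and equals $\dist(\cdot,\partial E)$ near $\partial E$. Define
\[
\Theta(u):=\int_E(\rho|\nabla u|^2+u^2)\,dx,\qquad Ku:=u-\rho\Delta u-\nabla\rho\cdot\nabla u .
\]
If $u,v\in H^1(E)$ and $\Delta u\in L^2(E)$, then $\rho v\in H_0^1(E)$, and integration by parts gives
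\begin{equation}\label{K}
\Theta(u)=(Ku,u)_E,\qquad\Theta(u+v)=\Theta(u)+2(Ku,v)_E+\Theta(v).
\end{equation}
Every state solves $-\Delta y=f-\beta(y)$ in $E$. Hence $\|Ky_\mu\|_E\le C$ for all $\mu\in\MM$.

\begin{definition}[Stable minimizer]
We call $\mu\in\MM$ a \emph{stable minimizer} of \eqref{Ph} if there is $t>0$ such that
\begin{equation}\label{growth}
J_h(\mu')\ge J_h(\mu)+t\,\Theta(y_{\mu'}-y_\mu)\quad\text{for all }\mu'\in\MM .
\end{equation}
\end{definition}

If one minimizer is stable, then all minimizers have the same state in $E$, and so all of them are stable.

\begin{lemma}\label{lem:dense}
The set of $h$ for which \eqref{Ph} has a stable minimizer is dense in $L^2(E)$.
\end{lemma}

\begin{proof}
Let $h_0\in L^2(E)$ and $t>0$. By the first identity in \eqref{K}, $\Theta(y_\mu)$ is continuous along the sequences of Lemma \ref{lem:comp}. Thus $J_{h_0}(\mu)-t\Theta(y_\mu)$ attains its minimum at some $\mu\in\MM$. Set $h:=h_0+tKy_\mu$, so that $\|h-h_0\|_E\le Ct$. For every $\mu'\in\MM$,
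\begin{align*}
J_h(\mu')-J_h(\mu)&=J_{h_0}(\mu')-J_{h_0}(\mu)-2t(Ky_\mu,y_{\mu'}-y_\mu)_E\\
&\ge t\big[\Theta(y_{\mu'})-\Theta(y_\mu)-2(Ky_\mu,y_{\mu'}-y_\mu)_E\big]=t\,\Theta(y_{\mu'}-y_\mu).\qedhere
\end{align*}
\end{proof}

The rest of this section proves the following key result.

\begin{proposition}\label{prop:key}
Every stable minimizer $\mu$ satisfies $\delta(\mu)=0$.
\end{proposition}

We argue by contradiction. Let $\mu$ satisfy \eqref{growth} and $\delta(\mu)>0$, and write $y=y_\mu$, $p=p_\mu$, $a=a_\mu$. By (F1), there are $\eta>0$ and a Borel set $S\subset\partial E$ with
\[
0<\mu(S)<\infty,\qquad |y|\ge\eta\ \text{ and }\ p\ge\eta\ \text{ on }S .
\]
From now on, constants may depend on $\mu,h,t,\eta$ and $S$.

For a bounded Borel function $g$ that vanishes outside $S$, define $w_g\in X_\mu$ by
\begin{equation}\label{wg}
a(w_g,\vp)=\int g\vp\,d\mu\quad\text{for all }\vp\in X_\mu .
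\end{equation}
Testing with $(\pm w_g-\|g\|_\infty)^+$ shows that $|w_g|\le\|g\|_\infty$. The function $w_g$ is harmonic in $E$, and $|w_g|$ is subharmonic in $D\setminus\partial E$ by (F2). The Poisson kernels of the components of this set are bounded by $C\dist(x,\partial E)|x-x'|^{-2}$ \cite{Wi}. Jensen's inequality and integration in $x$ therefore give
\begin{equation}\label{strip}
\int_{\{\dist(x,\partial E)<r\}}w_g^2\,dx\le Cr\,\|w_g\|_{L^2(\partial E)}^2\quad\text{for all }r>0 .
\end{equation}

\subsection{Reweighting the measure}

For $\beta=0$, the functions $y\pm w_g$ are states whenever $g$ is small. In general there is a remainder of first order in $w_g$. The next lemma bounds its effect by a norm that gives little weight to the region where $g$ is supported.

\begin{lemma}\label{lem:ineq}
There is $C>0$ with the following property. If $x_0\in S$, $0<R<1$, and $g$ vanishes outside $S_R:=S\cap B_{2R}(x_0)$, then
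\begin{equation}\label{ineq}
\|w_g\|_{L^2(\partial E)}^2\le C\|g\|_\infty N(g),\qquad N(g):=\int_D(R+|x-x_0|)^{1/2}|w_g|\,dx .
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $\mu(S_R)>0$. By homogeneity, we may also assume that $\|g\|_\infty=\eta_0$, a small constant that is fixed below. Write $w=w_g$.

\emph{(I) The remainder.} For $s\in\R$ put $\tilde g:=g+s\one_{S_R}$, and let $z\in X_\mu$ solve
\begin{equation}\label{z}
a(z,\vp)+\int\beta(z)\vp\,dx=\int f\vp\,dx+\int\tilde g\vp\,d\mu\quad\text{for all }\vp\in X_\mu .
\end{equation}
Let $e:=z-y-w$, and let $\zeta$ be the difference quotient of $\beta$ between $z$ and $y$. We write $G^\zeta$ for the operator $G_{\mu+\zeta dx}$. Subtracting the equations for $y$ and $w$ from \eqref{z} and testing with $G^\zeta\psi$, we find
\begin{equation}\label{dual}
\int e\psi\,dx=s\int_{S_R}G^\zeta\psi\,d\mu-\int\zeta w\,G^\zeta\psi\,dx\quad\text{for all }\psi\in L^2(D).
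\end{equation}
Since $p=G^\zeta(1+\zeta p)$, we have $c_0p\le G^\zeta1\le p$ with $c_0:=(1+L\|p\|_\infty)^{-1}$. The integral of $e$ depends continuously on $s$. By \eqref{dual} with $\psi=1$ and the intermediate value theorem, we can choose $s$ so that
\begin{equation}\label{s}
\int e\,dx=0,\qquad|s|\,\mu(S_R)\le C\|w\|_{L^1(D)} .
\end{equation}
Testing \eqref{wg} with $G_\mu(\operatorname{sign}w)$ gives $\|w\|_{L^1(D)}\le\|p\|_\infty\eta_0\,\mu(S_R)$. Thus $|s|\le C\eta_0$, and we fix $\eta_0$ so that $\|\tilde g\|_\infty\le\eta/3$.

Let $\|\vp\|\le1$. Lemma \ref{lem:holder}, applied to $G^\zeta\vp=G_\mu(\vp-\zeta G^\zeta\vp)$ and likewise to $G^\zeta1$, provides bounded numbers $c_\vp,c_1$ with
\[
|G^\zeta\vp-c_\vp p|+|G^\zeta1-c_1p|\le C|x-x_0|^{1/2}\quad\text{q.e.}
\]
Averaging over small disks around $x_0$ shows that $c_1\ge c_0$. Hence $\psi:=\vp-c_\vp/c_1$ satisfies $|G^\zeta\psi|\le C|x-x_0|^{1/2}$. By \eqref{dual} and \eqref{s}, $\int e\vp\,dx=\int e\psi\,dx\le CN(g)$. We have shown that
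\begin{equation}\label{e}
\|e\|\le CN(g).
\end{equation}

\emph{(II) Use of stability.} Testing the equation for $z-y$ with $(\pm(z-y)-\|\tilde g\|_\infty)^+$ gives $|z-y|\le\eta/3$ q.e. Consequently $|\tilde g/z|\le1/2$ q.e. on $S$. Let $\mu'$ be equal to $(1-\tilde g/z)\mu$ on $S$ and to $\mu$ elsewhere. Then $\mu'\in\MM$ and $X_{\mu'}=X_\mu$, and \eqref{z} says that $z=y_{\mu'}$. The volume terms in \eqref{growth} cancel, so
\[
t\,\Theta(w+e)\le2(y-h,w+e)_E+\|w+e\|_E^2 .
\]
Both $e$ and $Ke=Kz-Ky-Kw$ are bounded in $L^2(E)$. By \eqref{K} and \eqref{e}, $\|e\|_E^2\le\Theta(e)\le CN(g)$. Therefore
\[
\tfrac t2\,\Theta(w)\le2(y-h,w)_E+2\|w\|_E^2+CN(g).
\]
We add the same inequality for $-g$ and obtain $\Theta(w)\le C\|w\|_E^2+CN(g)$.

Since $w$ is harmonic in $E$, we have $\|w\|^2_{L^2(\partial E)}=\int_E(2\rho|\nabla w|^2-w^2\Delta\rho)\,dx\le C\Theta(w)$. Splitting $E$ along $\partial B_r(x_0)$ and using \eqref{strip}, we also have
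\[
\|w\|_E^2\le Cr\|w\|^2_{L^2(\partial E)}+\eta_0r^{-1/2}N(g).
\]
For a small fixed $r$ the first term can be absorbed, which proves \eqref{ineq}.
\end{proof}

\subsection{Construction of dipoles}

We now look for functions $g$ that violate \eqref{ineq}. The measure $\mu|_S$ may be very singular; it may even be carried by a set of Hausdorff dimension zero. For this reason the dipoles below must be allowed to have different lengths $\ell_i$.

\begin{lemma}\label{lem:dipoles}
For each $n\in\mathbb N$ there are $C>0$ and arbitrarily small $R>0$ with the following property. There exist $x_0\in S$, numbers $\ell_1,\dots,\ell_n>0$ and Borel functions $g_1,\dots,g_n$, vanishing outside $S\cap B_{2R}(x_0)$, such that
\begin{equation}\label{dip}
\|g_i\|_\infty\le CR^{-1.02},\qquad\|w_{g_i}\|\le CR^{-0.02}\ell_i,\qquad\sum_{i=1}^n\ell_i\xi_i^2\le C\Big\|\sum_{i=1}^n\xi_iw_{g_i}\Big\|^2_{L^2(\partial E)}
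\end{equation}
for all $i$ and all $\xi\in\R^n$.
\end{lemma}

\begin{proof}
After shrinking $S$ and rotating the coordinates, $S$ lies on the graph $x_2=\gamma(x_1)$ of a function $\gamma\in C^2(\R)$ with $|\gamma'|\le1$. We identify an interval $I$ with the set $\{x\in S:x_1\in I\}$. Let
\[
\nu:=p\,\mu|_S,\qquad\Lambda(r):=\log(1/r),\qquad\omega(r):=\max_{|I|=r}\nu(I).
\]
The measure $\nu$ has no atoms, so $\omega$ is continuous. For small $r$,
\begin{equation}\label{omega}
r/C\le\omega(r)\le C\Lambda(r)^{-1/2}.
\end{equation}
The lower bound follows by covering $S$. For the upper bound, test the equation for $p$ with $\chi p$, where $\chi\ge0$ is Lipschitz. This gives $\int\chi p^2d\mu\le C\|\chi\|_{H^1(D)}$, and we take for $\chi$ a logarithmic cut-off function.

\emph{(I) The intervals.} Let $R$ maximize $\omega\Lambda^{1/3}$ on $(0,R_0]$, where $R_0$ is arbitrarily small. Choose an interval of length $R$ and mass $\omega(R)$, and a point $x_0\in S$ in it. Divide this interval into $n$ consecutive intervals of equal mass. In the $i$-th of them, choose a subinterval $I_i$ that maximizes $\nu(I)\Lambda(|I|)^{1/6}$. All these maxima exist by \eqref{omega}. With $\ell_i:=|I_i|$ and $m_i:=\nu(I_i)$ we have
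\[
m_i\Lambda(\ell_i)^{1/6}\ge\tfrac1n\,\omega(R)\Lambda(R)^{1/6},\qquad m_i\Lambda(\ell_i)^{1/3}\le\omega(R)\Lambda(R)^{1/3}.
\]
It follows that
\begin{equation}\label{scales}
\Lambda(\ell_i)\le n^6\Lambda(R),\qquad m_i\ge\omega(R)/n^2\ge R/C .
\end{equation}
By maximality, every subinterval $I\subset I_i$ with $|I|\le\ell_i/2$ satisfies
\begin{equation}\label{spread}
\nu(I_i\setminus I)\ge m_i\Big(1-\big(\Lambda(\ell_i)/\Lambda(\ell_i/2)\big)^{1/6}\Big)\ge\frac{m_i}{C\Lambda(R)} .
\end{equation}

\emph{(II) The functions $g_i$.} Fix $\vartheta\in C^2(\R)$ that is strictly increasing on $[-\frac12,\frac12]$, with $\vartheta(s)=\pm1$ for $\pm s\ge\frac12$. Fix $\chi_0\in C_c^\infty(D)$ with $\chi_0=1$ on $\partial E$. Denote the midpoint of $I_i$ by $s_i$, and put
\[
\chi_i(x):=\chi_0(x)\,\vartheta\bigg(\frac{x_1-s_i}{\sqrt{\ell_i^2+(x_2-\gamma(x_1))^2}}\bigg).
\]
Let $\bar\chi_i$ be the $\nu$-mean of $\chi_i$ over $I_i$, and define
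\[
v_i:=\int_{I_i}(\chi_i-\bar\chi_i)^2d\nu,\qquad g_i:=v_i^{-1}(\chi_i-\bar\chi_i)\one_{I_i}.
\]
Outside a subinterval of length at most $\ell_i/2$, the function $|\chi_i-\bar\chi_i|$ is bounded below on $I_i$ by a positive constant that depends only on $\vartheta$. Thus \eqref{spread} gives $v_i\ge m_i/(C\Lambda(R))$. Consequently,
\[
\|g_i\|_\infty\le C\Lambda(R)/R,\qquad\int|g_i|\,d\mu\le C\Lambda(R),
\]
which proves the first estimate in \eqref{dip}. Since $\chi_j$ is constant on $I_i$ for $j\ne i$, we also have
\begin{equation}\label{orth}
\int g_i\,d\nu=0,\qquad\int\chi_ig_i\,d\nu=1,\qquad\int\chi_jg_i\,d\nu=0\quad(j\neq i).
\end{equation}

\emph{(III) The upper bound.} Apply Lemma \ref{lem:holder} at a point $x^i\in S$ of $I_i$, with $\kappa=1-n^{-6}/100$. For $\|\vp\|\le1$, the first identity in \eqref{orth} yields
\[
\int w_{g_i}\vp\,dx=\int g_i\,(G_\mu\vp-cp)\,d\mu\le C\Lambda(R)\,\ell_i^\kappa .
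\]
By \eqref{scales}, $\ell_i^\kappa\le R^{-0.01}\ell_i$. This proves the second estimate.

\emph{(IV) The lower bound.} Let $w=\sum_j\xi_jw_{g_j}$. We test \eqref{wg} with $\chi_ip$, and the equation for $p$ with $\chi_iw$. By \eqref{orth},
\[
\xi_i=a(w,\chi_ip)=\int_Dw\,\big(\chi_i-2\nabla\chi_i\cdot\nabla p-p\,\Delta\chi_i\big)\,dx .
\]
Let $d_i(x):=\ell_i+|x-x^i|$. Where the argument of $\vartheta$ lies in $[-\frac12,\frac12]$, its denominator is comparable to $d_i$. Hence $|\nabla\chi_i|\le C/d_i$ and $|\Delta\chi_i|\le C/d_i^2$. On the set $\{r\le d_i<2r\}$, the bracket thus has $L^2$ norm at most $C/r$, while $w$ has $L^2$ norm at most $Cr^{1/2}\|w\|_{L^2(\partial E)}$ by \eqref{strip}. Summing over $r=2^j\ell_i$, $j\ge0$, we obtain $|\xi_i|\le C\ell_i^{-1/2}\|w\|_{L^2(\partial E)}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:key}}

Let $k$ be the absolute constant of Lemma \ref{lem:far}, and apply Lemma \ref{lem:dipoles} with $n=10k$. All constants below are independent of $R$. For $\xi\in\R^n$ put
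\[
w_\xi:=\sum_i\xi_iw_{g_i},\qquad N(\xi):=N\Big(\sum_i\xi_ig_i\Big),\qquad|\xi|_*^2:=\sum_i\ell_i^2\xi_i^2 .
\]
By \eqref{dip}, the map $\xi\mapsto w_\xi$ is injective, $N$ is a norm, and
\[
N(\xi)\le C\|w_\xi\|\le CR^{-0.02}|\xi|_* .
\]
The disk of radius $R^{0.9}$ around $x_0$ contributes at most $CR^{1.35}\|w_\xi\|$ to $N(\xi)$, by the Cauchy--Schwarz inequality. By Lemma \ref{lem:far}, its complement contributes at most $CR^2\|w_\xi\|$ if $\xi$ lies in a certain subspace of dimension $n-k$. On this subspace,
\[
N(\xi)\le CR^{1.33}|\xi|_* .
\]
Choose a $|\cdot|_*$-orthonormal basis of $\R^n$ whose first $n-k$ vectors span this subspace. The last two estimates show that $\{N\le1\}$ contains a centred ellipsoid $\mathcal C$ with
\begin{equation}\label{low}
\operatorname{vol}(\mathcal C)\prod_i\ell_i\ge C^{-1}R^{-1.33(n-k)+0.02k}=C^{-1}R^{-11.95k}.
\end{equation}

On the other hand, let $M:=\operatorname{diag}(\ell_1^{1/2},\dots,\ell_n^{1/2})$. By \eqref{ineq} and \eqref{dip},
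\[
|M\xi|^2\le CR^{-1.02}|\xi|\,N(\xi),
\]
where $|\cdot|$ is the Euclidean norm. Let $\xi^1,\dots,\xi^n$ be the mutually orthogonal semi-axes of $\mathcal C$. Hadamard's inequality gives
\[
\prod_i\ell_i\prod_j|\xi^j|^2=\det(M\xi^1,\dots,M\xi^n)^2\le\prod_j|M\xi^j|^2\le CR^{-1.02n}\prod_j|\xi^j| .
\]
Hence $\operatorname{vol}(\mathcal C)\prod_i\ell_i\le CR^{-10.2k}$. For small $R$ this contradicts \eqref{low}. \qed

\section{Generic existence of optimal shapes}\label{sec:5}

\subsection{The main result}

\begin{theorem}[Generic existence]\label{thm:main}
There is a dense $G_\delta$ set $\mathcal G\subset L^2(E)$ such that the following holds for every $y_d\in\mathcal G$.
\begin{enumerate}
\item There is $\Omega^\star\in\QQ$ such that $\Omega^\star\setminus\partial E$ is open and
\[
J(\Omega^\star)=\min_\QQ J=\inf_\OO J=\min_\MM J_{y_d}.
\]
\item All optimal shapes have the same state in $E$.
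\item If $\alpha>0$, every minimizing sequence in $\OO$ or in $\QQ$ has a subsequence $\{\Omega_n\}$ such that
\[
\one_{\Omega_n}\to\one_{\Omega^\star}\ \text{ in }L^1(D),\qquad y_{\Omega_n}\to y_{\Omega^\star}\ \text{ strongly in }H_0^1(D),
\]
for some $\Omega^\star$ as in the first assertion.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $U_j$ be the set of $h\in L^2(E)$ such that any two minimizers $\mu,\mu'$ of \eqref{Ph} satisfy
\[
\delta(\mu)+\|y_\mu-y_{\mu'}\|_E<1/j .
\]
Suppose that $h_n\to h$ and $h_n\notin U_j$, and take pairs of minimizers that violate this inequality. By Lemma \ref{lem:comp}, their limits minimize $J_h$ and violate it as well. Hence $U_j$ is open. By Lemma \ref{lem:dense} and Proposition \ref{prop:key}, the set $\mathcal G:=\bigcap_jU_j$ is dense.

Let $y_d\in\mathcal G$. All minimizers of $J_{y_d}$ have zero defect and the same state in $E$. By Lemma \ref{lem:comp}, there is a measure $\mu$ of least volume with this state in $E$, and it is again a minimizer. Write $y=y_\mu$. Let $O$ be the largest open subset of $D\setminus\bar E$ with $\mu(O)=0$. In $O$ we have $\Delta y\in L^2$, so $y$ is continuous there. Set
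\[
\Omega^\star:=E\cup\big(\{y\ne0\}\cap(O\cup\partial E)\big).
\]
Then $\Omega^\star\setminus\partial E$ is open. By Proposition \ref{prop:vol}, $\Omega^\star$ agrees q.e. with $E\cup\{y\ne0\}$. Thus $\Omega^\star\in\QQ$, $y\in H_0^1(\Omega^\star)$ and $\Omega^\star\subset A_\mu$ q.e. Since $\delta(\mu)=0$, we have $\mu(\Omega^\star)=0$. Therefore $H_0^1(\Omega^\star)\subset X_\mu$ and $y=y_{\Omega^\star}$. It follows that $J(\Omega^\star)\le J_{y_d}(\mu)$. Together with Lemma \ref{lem:inf}, this proves the first two assertions.

Now let $\alpha>0$ and let $\{\Omega_n\}$ be minimizing. Apply Lemma \ref{lem:comp} to the measures $\infty_{D\setminus\Omega_n}$. The limit $\mu$ minimizes $J_{y_d}$, and $|\Omega_n|\to|A_\mu|$. Together with $\one_{A_\mu}\le\liminf\one_{\Omega_n}$, this gives $\one_{\Omega_n}\to\one_{A_\mu}$ in $L^1(D)$. As $\alpha>0$, the measure $\mu$ has least volume, and the set $\Omega^\star$ constructed from it agrees a.e. with $A_\mu$. Finally,
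\[
\|\nabla y_{\Omega_n}\|^2=\int(f-\beta(y_{\Omega_n}))y_{\Omega_n}\,dx\ \longrightarrow\ \int(f-\beta(y_{\Omega^\star}))y_{\Omega^\star}\,dx=\|\nabla y_{\Omega^\star}\|^2,
\]
so the states converge strongly.
\end{proof}

\begin{remark}[Scope of the theorem]\label{rem:scope}
Both $\inf_\OO J$ and $\min_\MM J_{y_d}$ depend continuously on $y_d$, because the states are uniformly bounded. Hence they agree for \emph{every} $y_d\in L^2(E)$. We do not claim that the infimum is attained within $\OO$. The optimal shape may have slits along $\partial E$, and whether it can generically be chosen open remains undecided here.
\end{remark}

\subsection{The exceptional set can be non-empty}

\begin{proposition}\label{prop:ex}
Let $D=B_2(0)$, $E=B_1(0)$, $f=1$ and $\beta=0$. For every $\alpha\ge0$ there is $y_d\in L^2(E)$ such that $J$ has no minimizer in $\QQ$, and hence none in $\OO$.
\end{proposition}

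\begin{proof}
Let $\Gamma\subset\partial E$ be a closed half circle, $\mu_0:=\mathcal H^1|_\Gamma$ and $y_0:=y_{\mu_0}$. Then $|A_{\mu_0}|=|D|$. Put $U:=D\setminus\bar E$, and let $T\in H_0^1(U)$ solve $-\Delta T=1$. Choose $v\in H^2(D)\cap H_0^1(D)$ that is positive and harmonic in $U$ and vanishes on $\Gamma$. By Hopf's lemma we can scale it so that $v\ge T$ in $U$.

Let $\mu\in\MM$ and $y:=y_\mu=p_\mu$. Then $\sigma:=\Delta y+1\in H^{-1}(D)$ is a non-negative measure that vanishes in $E$. Let $u\in H_0^1(U)$ solve $-\Delta u=\sigma$ in $U$. By the maximum principle, $y+u\ge T$. Thus the superharmonic function $m:=\min\{u,T\}$ equals $T$ a.e. on $D\setminus A_\mu$. Hardy's inequality gives
\[
|D\setminus A_\mu|\le\int_U\frac{m^2}{T^2}\,dx\le C\int_U|\nabla m|^2dx\le C\int_U\nabla m\cdot\nabla u\,dx=C\int_Um\,d\sigma\le C\int_Dv\,d\sigma .
\]
Take $y_d:=y_0-\lambda\Delta v$ with $2\lambda>C\alpha$. The measure $\Delta y_0+1$ is carried by $\Gamma$, so $(\Delta v,y-y_0)_E=\int v\,d\sigma$. Therefore
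\[
J_{y_d}(\mu)-J_{y_d}(\mu_0)\ge\|y-y_0\|_E^2+(2\lambda-C\alpha)\int_Dv\,d\sigma .
\]
Every relaxed minimizer thus has $y=y_0$ in $E$ and $\sigma(U)=0$, whence $y=y_0$ in $D$. By Remark \ref{rem:scope}, this applies to any minimizer in $\QQ$. But the state of a shape satisfies $\int(y-|\nabla y|^2)\,dx=0$, whereas $\int(y_0-|\nabla y_0|^2)\,dx=\int_\Gamma y_0^2\,d\mathcal H^1>0$.
\end{proof}

\subsection{Distributed observation in arbitrary dimension}\label{sec:dist}

Let now $D\subset\R^d$, $d\ge2$, be a bounded domain, $f\in L^2(D)$ and $\alpha\ge0$. We consider the classical problem
\begin{equation}\label{class}
\min\Big\{\|y_\Omega-y_d\|^2+\alpha|\Omega|\ :\ \Omega\subset D\text{ quasi-open},\ y_\Omega\in H_0^1(\Omega),\ -\Delta y_\Omega=f\text{ in }\Omega\Big\}.
\end{equation}
Let $\mathbb H^s$ be the domain of $(-\Delta)^{s/2}$, where $-\Delta$ is the Dirichlet Laplacian of $D$. Thus $\mathbb H^0=L^2(D)$ and $\mathbb H^1=H_0^1(D)$.

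\begin{theorem}[Sharp class of desired states]\label{thm:dist}
\leavevmode
\begin{enumerate}
\item Let $0\le s<1$. For all $y_d$ in a dense $G_\delta$ subset of $\mathbb H^s$, problem \eqref{class} has a solution. The optimal state is unique, and the states of every minimizing sequence converge to it strongly in $H_0^1(D)$.
\item Let $f=1$ and $\alpha=0$. For all $y_d$ in a non-empty open subset of $\mathbb H^1$, problem \eqref{class} has no solution.
\end{enumerate}
\end{theorem}

\begin{proof}
1. The facts (F1)--(F3) hold in every dimension. We minimize over $\MM_0$, replace $\|\cdot\|_E$ by $\|\cdot\|$, and redefine
\[
\delta(\mu):=\int_Dy_\mu^2\,d\mu=\int_D(fy_\mu-|\nabla y_\mu|^2)\,dx,\qquad K:=(-\Delta)^{(1-s)/2},\qquad\Theta(u):=\int_Du\,Ku\,dx .
\]
Lemma \ref{lem:comp} remains valid. The form $\Theta$ is weakly sequentially continuous on $\mathbb H^1$, and $K:\mathbb H^1\to\mathbb H^s$ is bounded. The proof of Lemma \ref{lem:dense} therefore shows that stable minimizers exist for a dense set of $h\in\mathbb H^s$.

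Let $\mu$ be stable and suppose that $\delta(\mu)>0$. Choose $\eta>0$ so that $S:=\{|y_\mu|\ge\eta,\ p_\mu\ge\eta\}$ has positive $\mu$-measure, and define $w_g$ by \eqref{wg}. If $\|g\|_\infty\le\eta/3$, then $y_\mu\pm w_g$ are states of measures with the same volume as $\mu$, exactly as in step (II) of Lemma \ref{lem:ineq}. Adding the two inequalities \eqref{growth} gives
\[
t\,\Theta(w_g)\le\|w_g\|^2,
\]
and by homogeneity this holds for all $g\in L^\infty(S,\mu)$. Since $\mathbb H^{(1-s)/2}$ embeds compactly into $L^2(D)$, the functions $w_g$ form a finite-dimensional space. However, $g\mapsto w_g$ is injective, as one sees by testing \eqref{wg} with $\chi p_\mu$, $\chi\in C_c^\infty(D)$. The space $L^\infty(S,\mu)$ is infinite-dimensional, because points have zero capacity. This contradiction shows that $\delta(\mu)=0$.

The sets $U_j$ from the proof of Theorem \ref{thm:main}, now taken in $\mathbb H^s$, are thus open and have a dense intersection. For $y_d$ in it, the relaxed optimal state $y$ is unique, and every minimizer satisfies $\mu(\{y\ne0\})=0$. Hence $\{y\neq0\}$ is an optimal shape. Strong convergence follows from the energy identity as before.

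2. The closure in $L^2(D)$ of the set of states is the convex set
\[
\mathcal K:=\{u\in H_0^1(D):u\ge0,\ -\Delta u\le1\},
\]
see \cite{CDM,DG}. An optimal state must therefore equal the $L^2$ projection $\Pi y_d$ of $y_d$ onto $\mathcal K$. Let $\EE(u)=\int(\frac12|\nabla u|^2-u)\,dx$. Using an argument of Brezis and Stampacchia \cite{BS}, we show that
\begin{equation}\label{proj}
\EE(\Pi h)\le\EE(h)\quad\text{for all }h\in H_0^1(D).
\end{equation}
Let $y:=\Pi h$, and let $y_\eps\in H_0^1(D)$ solve $y_\eps-\eps(\Delta y_\eps+1)=y$. By comparison $y_\eps\ge y$, and therefore $y_\eps\in\mathcal K$. The convexity of $\EE$ and the projection inequality give
\[
\eps\big(\EE(h)-\EE(y_\eps)\big)\ge\int(y-y_\eps)(h-y_\eps)\,dx=\int(y-y_\eps)(h-y)\,dx+\|y-y_\eps\|^2\ge0 .
\]
Letting $\eps\to0$ proves \eqref{proj}.

Now let $h_n\to h_0:=\frac12G_01\in\mathcal K$ in $H_0^1(D)$. Then $\Pi h_n\to h_0$ in $L^2(D)$, and by \eqref{proj} also in $H_0^1(D)$. The integral $\int(u-|\nabla u|^2)\,dx$ is positive for $u=h_0$ and vanishes for the state of any shape. So $\Pi h_n$ is not the state of a shape for large $n$. Hence \eqref{class} has no solution for $y_d$ in a neighbourhood of $h_0$.
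\end{proof}

\appendix
\section{Two useful estimates}

Here $D\subset\R^2$ again, $\mu\in\MM_0$ and $p=p_\mu$. The first estimate says that, where $p$ is positive, all solutions are multiples of $p$ up to an almost Lipschitz error. It is proved by a compactness argument and an iteration of Campanato type.

\begin{lemma}\label{lem:holder}
Let $\eta>0$ and $0<\kappa<1$. There is $C>0$ with the following property. For each $x_0\in\partial E$ with $p(x_0)\ge\eta$ and each $\vp\in L^2(D)$, there is $c\in\R$ such that
\[
|c|\le C\|\vp\|,\qquad|G_\mu\vp-cp|\le C\|\vp\|\,|x-x_0|^\kappa\quad\text{q.e. in }D .
\]
\end{lemma}

\begin{proof}
Let $[u]_r$ denote the quadratic mean of $u$ over $B_r(x_0)$. We claim that there are $\theta\in(0,\frac14)$, $C_0$ and $r_0>0$, independent of $x_0$, with the following property. If $r\le r_0$ and $u=G_\mu\psi$ satisfies $[u]_r\le1$ and $r^\kappa\|\psi\|\le1$, then
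\begin{equation}\label{step}
[u-cp]_{\theta r}\le\theta^\kappa\quad\text{for some }|c|\le C_0 .
\end{equation}

Consider any sequence of such data with $r_j\to0$, and rescale the disks $B_{r_j}(x_j)$ to $B_1$. Denote the rescaled objects by $u_j$, $p_j$, $\mu_j$. The rescaled right-hand sides have $L^2(B_1)$ norm at most $r_j^{1-\kappa}$. By Caccioppoli's inequality, $u_j$ is bounded in $H^1(B_{1/2})$ and in $L^2(B_{1/2},\mu_j)$. The finite measure $|\nabla p|^2dx+p^2d\mu$ has no atoms, so
\[
\int_{B_1}|\nabla p_j|^2dx+\int_{B_1}p_j^2\,d\mu_j\to0 .
\]
Along a subsequence, $p_j$ converges in $H^1(B_1)$ to a constant $b\ge\eta$, and $u_j\rightharpoonup u_\infty$ in $H^1(B_{1/2})$. Testing with $\chi p_j$, $\chi\in C_c^\infty(B_{1/2})$, shows that $u_\infty$ is harmonic. Hence $|u_\infty(0)|\le C_1$ and $|u_\infty-u_\infty(0)|\le C_1\theta$ on $B_\theta$, with an absolute constant $C_1$. Fix $\theta$ with $C_1\theta<\theta^\kappa$, and put $C_0:=C_1/\eta$. Then \eqref{step} holds for large $j$ with $c=u_\infty(0)/b$. So there is no sequence of counterexamples, and the claim follows.

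Now let $\|\vp\|=1$, $u=G_\mu\vp$ and $r_j:=\theta^jr_0$. Decrease $r_0$ so that $|D|^{1/2}C_0\sum_jr_j^\kappa\le\frac12$. Choose $M\ge2$, independent of $\vp$, with $\|u\|_\infty\le Mr_0^\kappa$. Starting from $c_0=0$, we apply \eqref{step} to $(u-c_jp)/(Mr_j^\kappa)$ and obtain numbers $c_j$ with
\[
[u-c_jp]_{r_j}\le Mr_j^\kappa,\qquad|c_{j+1}-c_j|\le C_0Mr_j^\kappa,\qquad\|\vp-c_j\|\le M .
\]
Their limit $c$ satisfies $[u-cp]_r\le Cr^\kappa$ for $r\le r_0$. By (F2), $-\Delta|u-cp|\le|\vp-c|$. The local maximum principle gives $|u-cp|\le C[u-cp]_r+Cr\le Cr^\kappa$ q.e. in $B_{r/2}(x_0)$. Outside $B_{r_0/2}(x_0)$ the assertion follows from the boundedness of $u$ and $p$.
\end{proof}

The second estimate replaces the multipole expansion, which is not available for a general measure $\mu$. Its proof uses the dimension counting argument of \cite{CoM,Li}.

\begin{lemma}\label{lem:far}
There are an absolute constant $k\in\mathbb N$ and a constant $C$ with the following property. Let $x_0\in D$ and let $R>0$ be small. Let $W\subset X_\mu$ be a finite-dimensional space such that $a_\mu(w,\vp)=0$ whenever $w\in W$ and $\vp\in X_\mu$ vanishes in $B_{2R}(x_0)$. Then $W$ has a subspace of codimension at most $k$ on which
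\[
\int_{\{|x-x_0|>R^{0.9}\}}|w|\,dx\le CR^2\|w\| .
\]
\end{lemma}

\begin{proof}
All disks are centred at $x_0$. Let
\[
Q_r(w):=\int_{D\setminus B_r}|\nabla w|^2dx+\int_{D\setminus B_r}w^2\,d\mu,\qquad\theta:=2^{-60}.
\]
For $r\ge2R$, Caccioppoli's inequality gives $Q_{2r}(w)\le4r^{-2}\int_{B_{2r}\setminus B_r}w^2dx$. Hence there is an absolute constant $m$ such that $Q_{2r}(w)\le\theta^2Q_r(w)$ whenever $w$ is orthogonal to the first $m$ Neumann eigenfunctions of the annulus $B_{2r}\setminus\bar B_r$. Moreover, $Q_{2r}\le Q_r$ always. By the min-max principle, the determinants of these forms on any $2m$-dimensional subspace of $W$ satisfy $\det Q_{2r}\le\theta^{2m}\det Q_r$.

Let $j$ be the largest integer with $R':=2^{j+2}R\le R^{0.9}$. Iteration gives $\det Q_{R'}\le\det(\theta^jQ_{4R})$ on every such subspace. Thus $Q_{R'}-\theta^jQ_{4R}$ is not positive definite on any subspace of dimension $k:=2m$. It is therefore non-positive on a subspace of codimension at most $k$. There, since $\theta^j\le CR^6$,
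\[
Q_{R'}(w)\le CR^6Q_{4R}(w)\le CR^4\|w\|^2 .
\]
Finally, $w$ vanishes outside $D$, and integration along rays gives $\int_{D\setminus B_{R'}}|w|\,dx\le CQ_{R'}(w)^{1/2}$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AH} D.~R. Adams and L.~I. Hedberg, \emph{Function Spaces and Potential Theory}, Springer, 1996.
\bibitem{Bar} J. Baranger, Existence de solutions pour des probl\`emes d'optimisation non convexe, \emph{J. Math. Pures Appl.} 52 (1973).
\bibitem{B1} L. Betz, Approximation of shape optimization problems with non-smooth PDE constraints: an optimality conditions point of view, arXiv:2406.15146.
\bibitem{B2} L. Betz, Optimal control of a non-smooth elliptic PDE with non-linear term acting on the control, arXiv:2407.06726.
\bibitem{B3} L. Betz, Necessary conditions for the optimal control of a shape optimization problem with non-smooth PDE constraints, arXiv:2409.15039.
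\bibitem{B4} L. Betz, A novel way of computing the shape derivative for a class of non-smooth PDEs and its impact on deriving necessary conditions for locally optimal shapes, arXiv:2511.16127.
\bibitem{Bre} A. Bressan, Extremal solutions to differential inclusions via Baire category: a dual approach, \emph{J. Differential Equations} 255 (2013).
\bibitem{BS} H. Brezis and G. Stampacchia, Sur la r\'egularit\'e de la solution d'in\'equations elliptiques, \emph{Bull. Soc. Math. France} 96 (1968).
\bibitem{BB} D. Bucur and G. Buttazzo, \emph{Variational Methods in Shape Optimization Problems}, Birkh\"auser, 2005.
\bibitem{BDM91} G. Buttazzo and G. Dal Maso, Shape optimization for Dirichlet problems: relaxed formulation and optimality conditions, \emph{Appl. Math. Optim.} 23 (1991).
\bibitem{BDM93} G. Buttazzo and G. Dal Maso, An existence result for a class of shape optimization problems, \emph{Arch. Rational Mech. Anal.} 122 (1993).
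\bibitem{BMMTV} G. Buttazzo, F.~P. Maiale, D. Mazzoleni, G. Tortone and B. Velichkov, Regularity of the optimal sets for a class of integral shape functionals, arXiv:2212.09118.
\bibitem{BV} G. Buttazzo and B. Velichkov, A shape optimal control problem and its probabilistic counterpart, arXiv:1704.06490.
\bibitem{Che} D. Chenais, On the existence of a solution in a domain identification problem, \emph{J. Math. Anal. Appl.} 52 (1975).
\bibitem{CDM} M. Chipot and G. Dal Maso, Relaxed shape optimization: the case of nonnegative data for the Dirichlet problem, \emph{Adv. Math. Sci. Appl.} 1 (1992).
\bibitem{CM} D. Cioranescu and F. Murat, Un terme \'etrange venu d'ailleurs, in \emph{Coll\`ege de France Seminar}, Vol.~II, Pitman, 1982.
\bibitem{CoM} T.~H. Colding and W.~P. Minicozzi II, Harmonic functions on manifolds, \emph{Ann. of Math.} 146 (1997).
\bibitem{DG} G. Dal Maso and A. Garroni, New results on the asymptotic behavior of Dirichlet problems in perforated domains, \emph{Math. Models Methods Appl. Sci.} 4 (1994).
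\bibitem{DM} G. Dal Maso and U. Mosco, Wiener's criterion and $\Gamma$-convergence, \emph{Appl. Math. Optim.} 15 (1987).
\bibitem{Ed} M. Edelstein, On nearest points of sets in uniformly convex Banach spaces, \emph{J. London Math. Soc.} 43 (1968).
\bibitem{EL} I. Ekeland and G. Lebourg, Generic Fr\'echet-differentiability and perturbed optimization problems in Banach spaces, \emph{Trans. Amer. Math. Soc.} 224 (1976).
\bibitem{Li} P. Li, Harmonic sections of polynomial growth, \emph{Math. Res. Lett.} 4 (1997).
\bibitem{Mo} J. Moser, On Harnack's theorem for elliptic differential equations, \emph{Comm. Pure Appl. Math.} 14 (1961).
\bibitem{Sv} V. \v{S}ver\'ak, On optimal shape design, \emph{J. Math. Pures Appl.} 72 (1993).
\bibitem{Ta} L. Tartar, Remarks on optimal design problems, in \emph{Calculus of Variations, Homogenization and Continuum Mechanics}, World Scientific, 1994.
\bibitem{Wi} K.-O. Widman, Inequalities for the Green function and boundary continuity of the gradient of solutions of elliptic differential equations, \emph{Math. Scand.} 21 (1967).
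\end{thebibliography}

\end{document}
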